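# The Best Responder Converges When the Game Settles Slowly: A Sharp Threshold for Heterogeneous Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mirror Descent (MD) against a best-responding opponent was recently studied as a way to obtain last-iterate convergence in time-varying zero-sum games [1]. Those guarantees concern only the MD player. We ask whether the best responder converges too. Suppose that the step sizes decay like $t^{-p}$, with $0<p<1$, and that the payoffs carry independent random perturbations of order $t^{-\varepsilon}$. For almost every matrix game without a pure saddle point, we prove that the best responder's mixed strategy converges **if and only if $\varepsilon<p$**. Thus both players reach a Nash equilibrium exactly when the game settles more slowly than the step size decays. The positive result extends to games with many equilibria and to periodic games, and it identifies the limit. On the other side of the threshold even averaging can fail: in an explicit $3\times4$ game, the best responder's empirical frequencies diverge from every initial strategy.

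## KEYWORDS

Heterogeneous learning, Best response, Last-iterate convergence, Equilibrium selection, Perturbed games

## 1 INTRODUCTION

Regularized learning in self-play can cycle in zero-sum games [15]. The paper [1] studies a heterogeneous alternative, in which Player X runs MD and Player Y best-responds to X's current strategy. It considers periodic games and games with vanishing perturbations, and treats the perturbation as an error that the step size must control.

A Nash equilibrium has two components, however, and [1] addresses only X's. There is little reason to expect anything of Y, who has no memory and plays a pure action in each round. Classical results say only that Y's time average approaches the *set* of optimal strategies [7, 13]. But when the perturbations are random, Y's next action is random given the past. Its conditional law is a mixed strategy, which raises the following question:

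**Does the best responder also converge, and to which equilibrium?**

**Our Contributions.** We leave the dynamics of [1] unchanged. The answer depends on the step-size exponent $p$ and the perturbation exponent $\varepsilon$.

- If $\varepsilon<p$, both players converge in the last iterate, almost surely (Theorem 3). Y selects the optimal strategy that maximizes an entropy determined by the noise. When $p+\varepsilon>1$, as [1] assumes, this holds in every game. When $p+\varepsilon\le1$, it holds under a mild condition, and X's limit no longer depends on the initial strategy.
- If $\varepsilon\ge p$, Y's mixed strategy almost surely diverges in almost every game without a pure saddle point (Theorem 6). The threshold is therefore exact, including the critical case.
- For $\varepsilon\ge p>1/2$, even Y's empirical frequencies can diverge (Theorem 8). The example includes the unperturbed game.

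### 1.1 Comparison with Related Work

**Heterogeneous Learning and Time-Varying Games.** Convergence of X under summable errors is the subject of [1, Theorem 6] and of the theory of incremental subgradient methods [17]. Guo et al. [8] found periodic play for constant-step Hedge against best response. The guarantees for optimistic and extra-gradient methods in convergent perturbed games [4, 6] allow adversarial perturbations but require them to be summable. Our perturbations are random and non-summable, and they are the cause of Y's convergence.

**Perturbed Best Responses and Dual Convergence.** Harsanyi [9] explained mixed strategies as pure responses to payoff shocks. Our entropy follows the conjugate representation of Hofbauer and Sandholm [10]. Vanishing smoothing has been studied for fictitious play, where both players keep averages [14]. The closest results in optimization couple a vanishing penalty with gradient flow or proximal steps and prove convergence of the multipliers [2, 5]. Our last proof step, from objective values to Y's strategy, follows the idea of [2]. Here X never sees a smoothed gradient and takes an explicit step against a single pure response, which is what creates a threshold. We also adapt the use of a recent iterate as comparator from [12, 19].

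**Divergence within the Solution Set.** This is known for fictitious play [16] and for the Frank–Wolfe algorithm [3]. Theorem 8 concerns different dynamics and persists under noise up to the critical order.

## 2 PRELIMINARIES

**Notations.** We write $\Delta_n$ for the simplex, $e_j$ for a basis vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Constants in $O(\cdot)$ may depend on the sample path but not on time.

### 2.1 Time-Varying Zero-Sum Games

For a loss matrix $C\in\mathbb R^{n\times m}$ of Player X, let $V_C(x)=\max_j x^\top Ce_j$. Let $(A_t)_{t\ge0}$ have period $T\ge1$. In the *period game*, X chooses one strategy $x$ and Y chooses a profile $\mathbf y=(y^0,\dots,y^{T-1})\in\Delta_m^T$. Its loss and value function are
$$L(x,\mathbf y)=\sum_{k=0}^{T-1}x^\top A_ky^k,\qquad V(x)=\max_{\mathbf y}L(x,\mathbf y).$$
Let $v$ be its value, and let $\mathcal X^*$ and $\mathcal Y^*$ be its optimal sets. For $T=1$ this is the matrix game $A$. If the stage games share a Nash policy for X, then $\mathcal X^*$ is the set of shared policies. We do not assume that they do.

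Since $V$ is polyhedral, Hoffman's error bound [11] gives a constant $c>0$ with
$$V(x)-v\ge c\,\mathrm{dist}(x,\mathcal X^*)\qquad(x\in\Delta_n).\tag{1}$$

### 2.2 Mirror Descent

The function $\psi$ is of one of two types. Either it is strongly convex with Lipschitz gradient on $\Delta_n$, as in projected gradient descent (PGD), or it is the negative entropy (Hedge) and $x_1$ has full support. Its Bregman divergence is $D(u,x)=\psi(u)-\psi(x)-\langle\nabla\psi(x),u-x\rangle$, and the update is
$$x_{t+1}=\arg\min_{x\in\Delta_n}\{\eta_t\langle g_t,x\rangle+D(x,x_t)\}.\tag{MD}$$
We use the following standard facts.

**LEMMA 1.** *For bounded $g_t$, both $\|x_{t+1}-x_t\|$ and $|D(u,x_{t+1})-D(u,x_t)|$ are $O(\eta_t)$, and*
$$\eta_t\langle g_t,x_t-u\rangle\le D(u,x_t)-D(u,x_{t+1})+O(\eta_t^2),$$
*uniformly in $u\in\Delta_n$. Also $\|u-x\|^2=O(D(u,x))$. Conversely, $D(u,x)=O(\|u-x\|^2)$ for the first type, and $D(u,x)\le\sum_i(u_i-x_i)^2/x_i$ for Hedge. In particular, $D(u,x)\to0$ as $x\to u$.*

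The displayed inequality is [1, Lemma 1]. We use no other result of [1].

## 3 SETUP AND ALGORITHM

The games and step sizes are
$$C_t=A_t+\sigma_tZ_t,\qquad \sigma_t=\sigma t^{-\varepsilon},\qquad \eta_t=\eta t^{-p},$$
where $\sigma,\eta,\varepsilon>0$ and $0<p<1$.

**Algorithm 1 (MD against Best Response [1]).** For $t=1,2,\dots$:

1. Y plays a vertex $y_t$ of $\Delta_m$ that maximizes $x_t^\top C_ty$.
2. X applies (MD) with $g_t=C_ty_t$.

**ASSUMPTION 1.** *The entries of $Z_1,Z_2,\dots$ are i.i.d., centered and sub-Gaussian. Their density is bounded, positive on an open interval, and zero outside it.*

Uniform and Gaussian entries qualify. Let $Z$ be a copy of $Z_t$, and let $\Omega$ be the open box on which its density is positive. Almost surely $\|Z_t\|_{\max}=O(\log t)$ and Y faces no ties. Let $\mathcal F_t$ be generated by $Z_1,\dots,Z_{t-1}$. Y's **mixed strategy** in round $t$ is
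$$q_t=\mathbb E[y_t\mid\mathcal F_t].$$

To describe its limit, define the *noise entropy* $H_x$ on $\Delta_m$ by
$$G_x(w)=\mathbb E\max_j\,(w_j+x^\top Ze_j),\qquad H_x(y)=\inf_{w\in\mathbb R^m}\{G_x(w)-\langle w,y\rangle\}.$$

**LEMMA 2.**

*(a) $H_x(y)$ is nonnegative and jointly continuous. It is strictly concave in $y$ and vanishes at the vertices.*

*(b) $G_x(w)=\max_y\{\langle w,y\rangle+H_x(y)\}$. The maximizer is the law of $\arg\max_j(w_j+x^\top Ze_j)$.*

*(c) If $y$ has support $S$, there is $w\in\mathbb R^S$, unique up to an additive constant, for which $\arg\max_{j\in S}(w_j+x^\top Ze_j)$ has law $y$.*

*(d) $H_x(y)$ is convex in $x\in\Delta_n$, and strictly convex unless $y$ is a vertex.*

For a profile, put $H_x(\mathbf y)=\sum_kH_x(y^k)$. Define
$$h(x)=\max_{\mathbf y\in\mathcal Y^*}H_x(\mathbf y),\qquad \mathbf y^\dagger(x)=\arg\max_{\mathbf y\in\mathcal Y^*}H_x(\mathbf y).$$
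The function $h$ is continuous. If $\mathcal Y^*$ contains a non-pure profile, then $h>0$ by (a), so $\mathbf y^\dagger(x)$ is never pure. Applying (d) to the maximizer at the midpoint of a segment then shows that $h$ is strictly convex.

## 4 CONVERGENCE ANALYSIS

### 4.1 Slowly Vanishing Perturbations: Both Players Converge

**THEOREM 3.** *Let $0<\varepsilon<p<1$. If $p+\varepsilon\le1$, assume also that $\mathcal X^*$ is a singleton or that $\mathcal Y^*$ contains a non-pure profile. Then, almost surely, $x_t$ converges to a point $x^\circ\in\mathcal X^*$, and*
$$(q_{NT},q_{NT+1},\dots,q_{NT+T-1})\longrightarrow\mathbf y^\dagger(x^\circ)\qquad(N\to\infty).$$
*If $p+\varepsilon\le1$, then $x^\circ$ is the unique minimizer of $h$ on $\mathcal X^*$.*

**PROOF OF THEOREM 3.** In this proof, $r,s,t$ range over positive multiples of $T$. Put
$$\ell_t(x)=\sum_{k=0}^{T-1}V_{A_k+\sigma_tZ_{t+k}}(x),\qquad f_t(x)=\mathbb E\,\ell_t(x),\qquad \xi_t(x)=\frac{f_t(x)-\ell_t(x)}{\sigma_t}.$$
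The $f_t$ are uniformly Lipschitz, and Lemma 2(b) gives
$$f_t(x)=\max_{\mathbf y}\{L(x,\mathbf y)+\sigma_tH_x(\mathbf y)\}.\tag{2}$$
Y's strategy is decided by payoff differences of order $\sigma_t$, so we study $\Phi_t=(f_t(x_t)-v)/\sigma_t$. By (2),
$$\Phi_t\ge h(x_t),\qquad \Phi_t\ge (V(x_t)-v)/\sigma_t.\tag{3}$$
We need the following estimates, which hold for every $\varepsilon>0$.

**LEMMA 4.** *Almost surely, uniformly in $u\in\Delta_n$,*
$$\eta_t\big(f_t(x_t)-f_t(u)\big)\le D(u,x_t)-D(u,x_{t+T})+\eta_t\sigma_t\big(\xi_t(x_t)-\xi_t(u)\big)+O(\eta_t^2).\tag{4}$$
*Uniformly in $u\in\mathcal X^*$,*
$$D(u,x_{t+T})\le D(u,x_t)-\eta_t(V(x_t)-v)+O(\eta_t\sigma_t\log t+\eta_t^2).\tag{5}$$
*Fix deterministic weights $|c_r|\le1$ and $\mathcal F_r$-measurable points $u_r$, both of which may depend on $s$ and $t$. Almost surely, uniformly in $s\le t$,*
$$\sum_{r=s}^tc_r\xi_r(u_r)=O\big(\sqrt{(t-s+1)\log t}\big).\tag{6}$$

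*Step 1: Reference policies.* We define adapted points $\pi_t\in\mathcal X^*$ and put $\Psi_t=D(\pi_t,x_t)$.

Suppose first that $p+\varepsilon>1$. Let $\pi_t$ minimize $D(\cdot,x_t)$ on $\mathcal X^*$. The errors in (5) are summable, so $D(u,x_t)$ is bounded for each $u\in\mathcal X^*$. For Hedge, it follows that $x_{t,i}$ is bounded away from zero on every row used by $\mathcal X^*$. For either type of $\psi$, Lemma 1 now gives $\Psi_t=O(\mathrm{dist}(x_t,\mathcal X^*))$. By (1) and (5), for some $c>0$,
$$\Psi_{t+T}\le(1-c\eta_t)\Psi_t+O(\eta_t\sigma_t\log t).$$
Over one period, $\sigma_t\log t$ changes by a relative amount $O(1/t)=o(\eta_t)$. Induction therefore gives
$$\Psi_t=O(\sigma_t\log t).\tag{7}$$
By (5) and (7), $\sup_{r\ge t}D(\pi_t,x_r)\to0$. Hence $x_t$ and $\pi_t$ converge to a common point $x^\circ\in\mathcal X^*$.

Suppose next that $p+\varepsilon\le1$. Let $x^\circ$ be the unique minimizer of $h$ on $\mathcal X^*$, and let $\pi_t=x^\circ$. Along any subsequence with $\limsup\Phi_t\le h(x^\circ)$, (3) forces $x_t\to x^\circ$, and thus $\Psi_t\to0$. So for each $\rho>0$ there is $\gamma(\rho)>0$ such that, for large $t$,
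$$\Psi_t\ge\rho\quad\Longrightarrow\quad\Phi_t\ge h(x^\circ)+\gamma(\rho).\tag{8}$$

Write $h^*=h(x^\circ)$. In both regimes we have
$$\pi_t\to x^\circ,\qquad D(\pi_t,x_{t+T})\ge\Psi_{t+T},\qquad \liminf\Phi_t\ge h^*.\tag{9}$$

*Step 2: Every long window contains a good round.* We prove that, for each $\beta\in(0,1/2)$,
$$\limsup_{t\to\infty}\ \min_{(1-\beta)t\le r\le t}\Phi_r\le h^*.\tag{10}$$

Fix $\delta>0$. For $\tau>0$, the minimax theorem gives
$$\min_u\max_{\mathbf y}\{L(u,\mathbf y)+\tau H_{x^\circ}(\mathbf y)\}=\max_{\mathbf y}\{\min_uL(u,\mathbf y)+\tau H_{x^\circ}(\mathbf y)\}.$$
The maximizers on the right satisfy $\min_uL(u,\mathbf y)\ge v-O(\tau)$, so they approach $\mathcal Y^*$ as $\tau\to0$. The common value is therefore at most $v+\tau(h^*+o(1))$. Choose a rational $\tau>0$ and a rational $u\in\Delta_n$ with
$$\max_{\mathbf y}\{L(u,\mathbf y)+\tau H_{x^\circ}(\mathbf y)\}\le v+\tau(h^*+\delta).\tag{11}$$
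This choice may depend on the sample path. There are only countably many choices, so we may use (6) for all of them simultaneously.

For $\sigma_t<\tau$, define
$$u_t=\Big(1-\frac{\sigma_t}\tau\Big)\pi_t+\frac{\sigma_t}\tau u,\qquad \lambda_t=\frac{\sigma_t}{\tau-\sigma_t},\qquad P_t=\Psi_t+\lambda_tD(u,x_t).$$
We have $u_t\to x^\circ$ and $L(\pi_t,\cdot)\le v$. Thus (2) and (11) give $f_t(u_t)\le v+\sigma_t(h^*+\delta+o(1))$.

Apply (4) at $u_t$ and multiply by $1+\lambda_t$. The difference $D(\cdot,x_t)-D(\cdot,x_{t+T})$ is affine, and $\eta_t=o(\sigma_t)$. Using (9), we obtain for large $t$
$$P_{t+T}\le P_t-(\lambda_t-\lambda_{t+T})D(u,x_{t+T})-a_t(\Phi_t-h^*-2\delta)+a_t\chi_t,\tag{12}$$
where $a_t=(1+\lambda_t)\eta_t\sigma_t$ and $\chi_t=\xi_t(x_t)-\xi_t(u_t)$. By (9), the term containing $\Phi_t$ is eventually at most $3\delta a_t$.

Let $\nu_t=t\eta_t\sigma_t$. We claim that, given $\rho>0$, all sufficiently small $\delta$ yield
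$$\limsup P_t/\nu_t\le\rho.\tag{13}$$
In each case below, the sums involving $\chi_t$ are bounded by applying (6) on dyadic intervals.

- **Case $p+\varepsilon<1$.** Here $\nu_t\to\infty$ and $\sum_{r\le t}a_r\chi_r=o(\nu_t)$. Summing (12) gives $\limsup P_t/\nu_t\le3\delta/(1-p-\varepsilon)$.

- **Case $p+\varepsilon>1$.** Divide (12) by $\lambda_t$ and use $a_t/\lambda_t=\tau\eta_t$:
$$\frac{P_{t+T}}{\lambda_{t+T}}\le\frac{P_t}{\lambda_t}+\Psi_{t+T}\Big(\frac1{\lambda_{t+T}}-\frac1{\lambda_t}\Big)+\tau\eta_t(3\delta+\chi_t).$$
By (7), the middle term is $O(\log t/t)=o(\eta_t)$. Also $\sum_{r\le t}\eta_r\chi_r=o(t\eta_t)$. Summing gives $\limsup P_t/\nu_t\le3\delta/(1-p)$.

- **Case $p+\varepsilon=1$.** Now $\nu_t$ is a constant $\nu$, $a_t\sim\nu/t$, and $\sum a_t\chi_t$ converges. Moreover, $\lambda_t-\lambda_{t+T}\sim\varepsilon T\lambda_t/t$. Take $\delta\le\min\{\gamma(\rho\nu/2)/3,\ \varepsilon\rho/10\}$. If $P_t\ge\rho\nu$, then $\Psi_t\ge\rho\nu/2$ or $\lambda_tD(u,x_t)\ge\rho\nu/2$. In the first case (8) applies. In the second, $(\lambda_t-\lambda_{t+T})D(u,x_{t+T})\ge4\delta a_t$ for large $t$. Either way,
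$$P_{t+T}\le P_t-\delta a_t+a_t\chi_t.$$
Since $\sum a_t=\infty$, the sequence $P_t$ returns below $\rho\nu$ infinitely often. Its upward steps tend to zero and $\sum a_t\chi_t$ converges, so its excursions exceed $\rho\nu$ by $o(1)$.

This proves (13). Now take $\delta\le\rho$ and sum (12) over the window in (10). The weights $a_r$ total at least $(\beta/T-o(1))\nu_t$. The initial potential is at most $(2\rho+o(1))\nu_t$, and the noise contributes $o(\nu_t)$. So the left side of (10) is at most $h^*+2\rho+2T\rho/\beta$. Let $\rho\to0$.

*Step 3: Every late round is good.* Fix $\beta\in(0,1/2)$ and a large $t$. Put
$$\mu(N)=\min\{f_t(x_r):\ t-NT<r\le t\}.$$
Suppose that $2NT\le\beta t$ and $\mu(N)>\mu(2N)$. Let $s\le t-NT$ attain $\mu(2N)$. Sum (4) from $s$ to $t$ with $u=x_s$. By (2), $|f_r-f_t|=O(\sigma_tN/t)$ on this range. Together with (6), this gives
$$\sum_{r=s}^t\eta_r\big(f_t(x_r)-f_t(x_s)\big)\le O\Big(N\eta_t^2+\eta_t\sigma_t\sqrt{N\log t}+\eta_t\sigma_tN^2/t\Big).$$
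All terms on the left are nonnegative, and each of the last $N$ is at least $\eta_t(\mu(N)-\mu(2N))$. Hence
$$\mu(N)-\mu(2N)=O\Big(\eta_t+\sigma_t\sqrt{(\log t)/N}+\sigma_tN/t\Big).$$

Start from $N_0=\lceil\log^2t\rceil$ and double until reaching $N_1$ with $\beta t/2<N_1T\le\beta t$. By Lipschitz continuity, $f_t(x_t)-\mu(N_0)=O(\eta_t\log^2t)$. Adding these bounds gives
$$f_t(x_t)\le\mu(N_1)+O\Big(\eta_t\log^2t+\sigma_t/\sqrt{\log t}+\beta\sigma_t\Big),$$
with a constant independent of $\beta$.

For $r\le t$ we have $f_t(x_r)\le f_r(x_r)=v+\sigma_r\Phi_r$. So (10), applied with $\beta/2$, gives $\mu(N_1)\le v+\sigma_t(h^*+O(\beta)+o(1))$. Since $\eta_t\log^2t=o(\sigma_t)$ and $\beta$ is arbitrary, $\Phi_t\to h^*$. By Step 1, $x_t\to x^\circ$ in both regimes. The iterates within a period differ by $O(\eta_t)$, so the whole sequence converges.

*Step 4: The best responder.* Define
$$\Lambda_t(\mathbf y)=\frac{L(x_t,\mathbf y)-v}{\sigma_t}+H_{x^\circ}(\mathbf y).$$
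By (2) and Step 3, $\max\Lambda_t=h^*+o(1)$. The profile $\mathbf y^\dagger=\mathbf y^\dagger(x^\circ)$ satisfies $\Lambda_t(\mathbf y^\dagger)\ge h^*$.

For $0\le k<T$, we have $x_{t+k}/\sigma_{t+k}-x_t/\sigma_t\to0$ because $\varepsilon<p<1$. By Lemma 2(b), the profile $\mathbf q_t=(q_t,\dots,q_{t+T-1})$ therefore maximizes $\Lambda_t$ up to $o(1)$. Evaluating $\Lambda_t$ at the midpoint of these two near-maximizers gives
$$H_{x^\circ}\Big(\frac{\mathbf q_t+\mathbf y^\dagger}2\Big)-\frac{H_{x^\circ}(\mathbf q_t)+H_{x^\circ}(\mathbf y^\dagger)}2\longrightarrow0.$$
Continuity and strict concavity imply $\mathbf q_t\to\mathbf y^\dagger$. $\square$

The vectors $y_t-q_t$ are bounded martingale differences, so Y's empirical frequencies in each phase have the same limits.

For standard Gaussian entries, $Z^\top x$ has law $\mathcal N(0,\|x\|^2I)$. Hence $H_x=\|x\|H$ for a function $H$ that does not depend on $x$, and the selection rule becomes explicit.

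**COROLLARY 5.** *In Theorem 3 with Gaussian noise, Y converges to the maximizer of $H$ on $\mathcal Y^*$. This limit is independent of $\psi$, $x_1$, $\eta$, $\sigma$, $p$ and $\varepsilon$. If $p+\varepsilon\le1$, then X converges to the point of $\mathcal X^*$ with least Euclidean norm, even when X runs Hedge.*

### 4.2 Quickly Vanishing Perturbations: The Threshold Is Sharp

**THEOREM 6.** *Let $T=1$ and $\varepsilon\ge p$. Suppose that $\mathcal X^*=\{x^*\}$ and that no column of $A$ is constant on the support of $x^*$. Then, almost surely, $x_t\to x^*$ and $q_t$ does not converge.*

**PROOF OF THEOREM 6.** The error in (5) is $o(\eta_t)$. For each $\rho>0$, the gap $V(x)-v$ is bounded away from zero where $D(x^*,x)\ge\rho$. Since $\sum\eta_t=\infty$ and $\eta_t\to0$, it follows that $\limsup D(x^*,x_t)\le\rho$. Hence $x_t\to x^*$.

We first show that each step reduces the loss against the column just played. If $y_t=e_j$, choose $i,i'$ in the support of $x^*$ with $A_{ij}<A_{i'j}$. For a small constant $a>0$, let $x'=x_t+a\eta_t(e_i-e_{i'})$. For large $t$ this point is feasible, and $D(x',x_t)=O(a^2\eta_t^2)$. Compare it with $x_{t+1}$ in (MD) and use $C_t\to A$. This gives a constant $c>0$ such that, for large $t$,
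$$\langle Ay_t,x_{t+1}-x_t\rangle\le-c\eta_t.\tag{14}$$

Suppose that $q_t\to q$, with support $S$. Let $w_t$ be the restriction of $A^\top x_t/\sigma_t$ to $S$. Its coordinate differences are bounded, since otherwise some $q_{t,j}$ with $j\in S$ would tend to zero along a subsequence. The law of the best column *within $S$* also tends to $q$, and this law depends continuously on $(x_t,w_t)$. By Lemma 2(c), $w_t$ converges modulo constants. Therefore
$$\langle A(e_j-e_k),x_{t+1}-x_t\rangle=o(\sigma_t)=o(\eta_t)\qquad(j,k\in S).\tag{15}$$

Fix $k\in S$. By (14) and (15), $x_t^\top Ae_k$ falls by at least $c\eta_t/2$ in every late round in which Y plays in $S$. In other rounds it changes by $O(\eta_t)$. Those other rounds carry a vanishing fraction of the total step size, because $\sum_{r\le t}\eta_r(y_r-q_r)=o(\sum_{r\le t}\eta_r)$ almost surely by the martingale strong law. Thus $x_t^\top Ae_k\to-\infty$, which is impossible. $\square$

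Almost every matrix has distinct entries and a unique equilibrium. If such a matrix has no pure saddle point, then $x^*$ uses at least two rows. Theorems 3 and 6 then both apply.

**COROLLARY 7.** *Let $T=1$. For Lebesgue-almost every $A$ without a pure saddle point, $(x_t,q_t)$ converges to the Nash equilibrium with probability one if $\varepsilon<p$, and diverges with probability one if $\varepsilon\ge p$.*

### 4.3 Time Averaging Does Not Restore Convergence

When Y has many optimal strategies, even its time average can keep moving among them.

**THEOREM 8.** *Let $T=1$, $1/2<p<1$ and $\varepsilon\ge p$, and let the entries of $Z$ lie in $[-1,1]$. Let*
$$A=K\begin{pmatrix}-6&3&3&12\\-2&-11&7&-2\\8&8&-10&-10\end{pmatrix},\qquad K>0,\quad K^2\ge15\sigma/\eta.$$
*For Hedge and for PGD, from every admissible $x_1$, the average $\frac1t\sum_{r\le t}y_r$ almost surely diverges. The same holds for $\sigma=0$, under any rule for breaking ties between columns.*

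The game is a sum of two binary decisions, each of which oscillates with approximate period nine. The decay of the step size shifts their relative phase at a rate of order $1/t$. That phase determines whether the fourth column is used.

## 5 EXAMPLES

### 5.1 A Convergent Perturbed Game

The first experiment of [1] uses a random matrix, $\varepsilon=0.7$, and step exponents $p=0.8$ and $p=0.6$. It reports convergence of X for both. If the perturbation entries are i.i.d. uniform and the matrix has no saddle point, Corollary 7 separates the two runs. Y converges for $p=0.8$ and diverges for $p=0.6$.

### 5.2 A Periodic Game with a Shared Equilibrium

The period game in Theorem 3 cannot be replaced by the stage games. Take Gaussian noise, $\varepsilon<p$, $T=2$ and
$$A_0=\begin{pmatrix}-1&2\\1&-2\end{pmatrix},\qquad A_1=2A_0.$$
Both games have the same unique equilibrium, in which Y plays column 2 with probability $1/3$.

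Let $a_k$ be the probability of column 2 in phase $k$. Then $\mathcal Y^*=\{a_0+2a_1=1\}$. The derivative of $H$ at $a$ is a negative multiple of $F^{-1}(a)$, where $F$ is the normal distribution function. The limit is therefore $a_0=F(z)$, $a_1=F(2z)$, where $z<0$ solves $F(z)+2F(2z)=1$. Thus $a_1<1/3<a_0$. Y's overall frequency of column 2 converges to $(1-a_1)/2>1/3$, which is optimal in neither stage game.

## 6 CONCLUSION

A memoryless best responder can attain last-iterate convergence against Mirror Descent. In generic games without a pure saddle point, this happens exactly when the random perturbations decay more slowly than the step size. When there are many equilibria, the perturbations also select the limit.

Theorem 3 does not cover $p=1$. For $p+\varepsilon\le1$, it also omits games in which X has many optimal strategies while Y's only optimal profile is pure. Convergence rates for $q_t$ are left open.

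## APPENDIX: MISSING PROOFS

**PROOF OF LEMMA 2.** For $w\in\mathbb R^S$, let $G_x^S(w)=\mathbb E\max_{j\in S}(w_j+x^\top Ze_j)$. Ties have probability zero, so this convex function is differentiable, and its gradient is the law of the maximizing column. This proves (b), with uniqueness following from (a).

If $y$ is supported in $S$, sending the other coordinates of $w$ to $-\infty$ gives
$$H_x(y)=\inf_{w\in\mathbb R^S}\{G_x^S(w)-\langle w,y\rangle\}.\tag{16}$$
We have $\max_jw_j\le G^S_x(w)\le\max_jw_j+\mathbb E\|Z\|_{\max}$. Thus $H_x$ is finite and nonnegative, and (16) shows that it vanishes at vertices. If $y$ has support exactly $S$, the objective in (16) is coercive modulo constants. Its minimizers exist and are the solutions of $\nabla G_x^S(w)=y$. This gives existence in (c).

(a) As an infimum of affine functions, $H_x$ is concave and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous [18, Theorem 10.2]. Joint continuity follows because $|H_x-H_{x'}|\le\|x-x'\|_1\mathbb E\|Z\|_{\max}$.

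Suppose that $H_x$ is affine on $[y,y']$, and let $S$ be the support of the midpoint. A minimizer $w$ in (16) for the midpoint is then also a minimizer for both endpoints. Hence $y=\nabla G_x^S(w)=y'$.

(c) Suppose that $w$ and $w'$ both give law $y$, and that $R=\arg\max_j(w'_j-w_j)$ is a proper subset of $S$. Let
$$g(Z)=\max_{j\in R}(w_j+x^\top Ze_j)-\max_{j\in S\setminus R}(w_j+x^\top Ze_j),$$
and define $g'$ likewise from $w'$. Then $g'\ge g+d$ for some $d>0$. The continuous function $g$ takes both signs on the connected set $\Omega$, so $\mathbb P(-d<g<0)>0$. Hence $\mathbb P(g'>0)>\mathbb P(g>0)$, although both equal $\sum_{j\in R}y_j$.

(d) Fix $\bar x$, and let $J$ be the random column given by (c) for $(\bar x,y)$. Since $J$ has law $y$, (16) gives $H_x(y)\ge\mathbb E[x^\top Ze_J]$ for all $x$, with equality at $\bar x$. This proves convexity.

Suppose that $|S|\ge2$ and that equality also holds at $x$. Then the column given by (c) for $(x,y)$ equals $J$ almost surely. Fix $j\in S$. Let $g$ and $g'$ be the margins of column $j$ over the best other column of $S$, under the rules for $\bar x$ and $x$ respectively. By continuity, $gg'\ge0$ on all of $\Omega$. Choose $Z_0\in\Omega$ with $g(Z_0)=0$. Adding any small vector $d$ to column $j$ of $Z_0$ gives
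$$(\bar x^\top d)\big(g'(Z_0)+x^\top d\big)\ge0.$$
So $g'(Z_0)=0$ and $x$ is a multiple of $\bar x$, which means $x=\bar x$. $\square$

**PROOF OF LEMMA 4.** In round $r=t+k$, the best-response property gives $\langle C_ry_r,x_r-u\rangle\ge V_{C_r}(x_r)-V_{C_r}(u)$. Apply Lemma 1 and sum over $0\le k<T$. Replacing $(x_r,\eta_r,\sigma_r)$ by $(x_t,\eta_t,\sigma_t)$ costs $O(\eta_t^2)$, so
$$\eta_t(\ell_t(x_t)-\ell_t(u))\le D(u,x_t)-D(u,x_{t+T})+O(\eta_t^2).$$
This is (4). It implies (5) because $|\ell_t-V|=O(\sigma_t\log t)$.

Along multiples $r$ of $T$, the variables $\xi_r(u_r)$ are martingale differences. Each is bounded in absolute value by $\sum_k(\|Z_{r+k}\|_{\max}+\mathbb E\|Z\|_{\max})$, which is sub-Gaussian and independent of $\mathcal F_r$. By the sub-Gaussian Azuma inequality, (6) with a large constant fails for a given pair $(s,t)$ with probability at most $2t^{-3}$. The Borel–Cantelli lemma completes the proof. $\square$

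**PROOF OF THEOREM 8.** Put $d^1=(1,-1,0)$, $d^2=(1,1,-2)$, $\alpha=(2/9,4/9)$ and $\rho=1/200$. Label the columns by $b=(0,0),(1,0),(0,1),(1,1)$, and let $b_t$ be the column played. Column $b$ equals $9K\sum_i(b^i-\alpha^i)d^i$.

The vectors $d^1,d^2,\mathbf 1$ are orthogonal. So $V\ge0$, with equality only at the uniform strategy $\bar x$. The first paragraph of the proof of Theorem 6, which also applies when $\sigma=0$, gives $x_t\to\bar x$. Define
$$z_t^i=\frac{\langle d^i,\nabla\psi(x_t)\rangle}{9K\|d^i\|^2},\qquad U_t=\frac{z_t}{\eta_t},\qquad \theta_t^i=-\frac{\sigma_t\langle d^i,Z_ty_t\rangle}{9K\|d^i\|^2}.$$
Then $z_t\to0$. For large $t$ the iterates are interior, and
$$U_{t+1}=(1+1/t)^p\,(U_t+\alpha-b_t+\theta_t).\tag{17}$$

*Confinement.* We have $\langle d^i,x_t\rangle=9K\kappa\|d^i\|^2z_t^i+O(\|z_t\|^2)$, where $\kappa=1$ for PGD and $\kappa=1/3$ for Hedge. Flipping one bit changes the noise in Y's payoff by at most $2\sigma_t$. Since $\sigma_t/(27K^2\eta_t)\le1/405$,
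$$b_t^i=\mathbb 1[U_t^i>0]\quad\text{whenever}\quad|U_t^i|>1/405+o(1)\|U_t\|_{\max}.\tag{18}$$

Suppose that $t$ is large and $\|U_t\|_{\max}\ge3$. Adding $\alpha-b_t$ moves each coordinate of size at least $\|U_t\|_{\max}/2$ toward zero by at least $2/9$. No coordinate moves by more than $7/9$. Hence $\|z_{t+1}\|_{\max}\le\|z_t\|_{\max}-\eta_t/5$. Since $\sum\eta_t=\infty$, we have $\|U_t\|_{\max}<3$ at arbitrarily late times. By the same estimate and (17), it then stays below $5$.

It follows that $\|x_t-\bar x\|=O(\eta_t)$ and $U_{t+1}=U_t+\alpha-b_t+o(1)$. The rule in (18) now holds whenever $|U_t^i|>\rho$. Consequently, for large $t$,
$$U_t^i\in[\alpha^i-1-2\rho,\ \alpha^i+2\rho].\tag{19}$$

*The series $\sum\theta_t$ converges.* Assume $\sigma>0$. Let $y_t'$ be the vertex maximizing $x_t^\top Ay+\sigma_t\bar x^\top Z_ty$. Permuting the rows of $Z_t$ leaves $y_t'$ unchanged, so $\mathbb E[\langle d^i,Z_ty_t'\rangle\mid\mathcal F_t]=0$.

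If $y_t\ne y_t'$, two of the column scores defining $y_t'$ differ by at most $2\sigma_t\|x_t-\bar x\|_1$. Since the noise has bounded density, this has conditional probability $O(\eta_t)$. Thus $\mathbb E[\theta_t\mid\mathcal F_t]=O(\sigma_t\eta_t)$, which is summable. The martingale part converges because $\sum\sigma_t^2<\infty$.

*The phase drifts.* Let $\omega_t=2U_t^1-U_t^2$. By (19), eventually $|\omega_t|<3$. Since $2\alpha^1=\alpha^2$, (17) gives
$$\omega_{t+1}-\omega_t\equiv\big(1-(1+1/t)^{-p}\big)\omega_{t+1}+2\theta_t^1-\theta_t^2\pmod1.$$
Hence there are real numbers $W_t\equiv\omega_t\pmod 1$ such that $W_t-p\sum_{r\le t}\omega_r/r$ converges.

Modulo $1$, any nine consecutive values of $U^i$ form a coset of $\frac19\mathbb Z$, up to $o(1)$. They are therefore separated by at least $1/9-o(1)$. By (19), their mean is within $1/18+2\rho+o(1)$ of $\alpha^i-1/2$. The mean of nine consecutive values of $\omega$ is thus at most
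$$-\tfrac12+\tfrac16+6\rho+o(1)<-\tfrac14.$$
So $W_t\to-\infty$, with increments tending to zero. On a window $[t,(1+\rho/4)t]$, $W$ varies by at most $3\rho/4+o(1)$. There are therefore arbitrarily late windows of this form on which $\omega$ stays within $\rho$ of $\mathbb Z$. There are also arbitrarily late ones on which it stays within $\rho$ of $\frac12+\mathbb Z$.

*The two kinds of window give different frequencies.* In a window of the first kind, any nine consecutive rounds include one with $U^1\in[\frac1{18}-\rho,\frac16+\rho]$ modulo $1$. In that round $U^2\in[\frac19-3\rho,\frac13+3\rho]$ modulo $1$. By (19), both inclusions hold without reduction modulo $1$, so $b=(1,1)$. Column 4 therefore has frequency at least $1/9-o(1)$ in the window.

Conversely, $b=(1,1)$ implies $U^i\in[-\rho,\alpha^i+2\rho]$ for both $i$. Then $|\omega|\le\frac49+5\rho<\frac12-\rho$. So column 4 is never played in a window of the second kind.

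If the empirical frequency of column 4 converged, its frequency on every such window would tend to the same limit. This is a contradiction. $\square$
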